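# Tight Runtime Bounds for the (1+1) EA on Weighted Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** Reichel and Skutella proved that the (1+1) EA finds a $1/p$-approximation for the weighted intersection of $p$ matroids on $m$ elements in expected time $O(m^{p+2}(\log r+\log w_{\max}))$. Here $r$ is the smallest rank and $w_{\max}$ is the largest of the integer weights. We show that the same algorithm reaches every fixed ratio below $1/(p-1)$ in expected polynomial time, and that no larger fixed ratio can be guaranteed. In particular, it is an approximation scheme for two weighted matroids.

More precisely, fix $p\ge2$ and $k\ge1$, and let $\rho_k=k/((p-1)k+1)$. For every fixed ratio strictly between $\rho_{k-1}$ and $\rho_k$, the worst-case expected time is $\Theta(m^{pk+1})$. The ratio $\rho_k$ itself is reached in expected time $O(m^{pk+2})$. These bounds hold for arbitrary positive weights. For the ratio $\rho_1=1/p$ and a worst-case initial search point, the worst-case expected time is $\Theta(m^{p+1}\log m)$ if the weights are polynomially bounded integers, and $\Theta(m^{p+2})$ if the weights are unrestricted and $p\ge4$.

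**Key words** evolutionary algorithms, weighted matroid intersection, approximation schemes, runtime analysis, lower bounds

## 1 Introduction

**Motivation.** The (1+1) EA flips random bits and keeps the result unless it is worse. It has no knowledge of augmenting paths or of the exchange structure of a problem. We ask which approximation ratios it nevertheless reaches on weighted matroid intersection, and how long it takes to reach each of them. Table 1 lists our answers.

| target ratio | earlier upper bound [16] | new upper bound | new lower bound |
|---|---|---|---|
| $1-\varepsilon$ for $p=2$, with $1/\varepsilon\notin\mathbb N$ | none above $1/2$ | $O(m^{2\lfloor1/\varepsilon\rfloor+1})$ | $\Omega(m^{2\lfloor1/\varepsilon\rfloor+1})$ |
| strictly between $\rho_{k-1}$ and $\rho_k$ | none above $1/p$ | $O(m^{pk+1})$ | $\Omega(m^{pk+1})$ |
| $\rho_1=1/p$ | $O(m^{p+2}L)$ | $O(m^{p+1}\min\{m,L\})$ | $\Omega(m^{p+1}\log m)^\dagger$; $\Omega(m^{p+2})^\dagger$ if $p\ge4$ |
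| $\rho_k$ with $k\ge2$ | none | $O(m^{pk+1}\min\{m,L\})$ | $\Omega(m^{pk+1})$ |
| at least $1/(p-1)$ | none | none | superpolynomial |

**Table 1** Worst-case expected number of generations for fixed $p$ and a fixed ratio. Bounds in terms of $L=\log(2rw_{\max})$ assume integer weights. The upper bounds hold from every initial search point. Lower bounds marked $\dagger$ use a prescribed initial point, and the others hold for a uniformly random one.

**Weighted Matroid Intersection.** Given $p$ matroids on a weighted ground set, the task is to find a heaviest common independent set. The case $p=2$ contains maximum weight bipartite matching, and the case $p=3$ is NP-hard.

Reichel and Skutella [16] showed that the (1+1) EA reaches the ratio $1/2$ for two matroids (their Theorem 6) and $1/p$ for $p$ matroids (their Theorem 7). Extending work of Giel and Wegener [6] on matchings, they also obtained the ratio $1-\varepsilon$ in time $O(m^{2\lceil1/\varepsilon\rceil})$, but only for two matroids with unit weights. Friedrich and Neumann [5] treated monotone submodular objectives. They proved the ratio $1/(p+1/k+\varepsilon)$, which is below $1/p$, in time $O(\varepsilon^{-1}m^{2k(p+1)+1}p\log m)$. We know of no earlier guarantee above $1/p$ for the (1+1) EA with general weights.

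In Section 3 we reach every ratio below $1/(p-1)$. For local search, these ratios are due to Arkin and Hassin [1] in the case of set packing and to Lee, Sviridenko and Vondrák [10] for general matroids. We use the exchange ideas of [10] in a form that needs only $pk+1$ bit flips for the ratio $\rho_k$. Section 5 shows that the resulting exponents are optimal.

**Critical Ratios.** We call the numbers $\rho_k$ *critical*. At a critical ratio, the remaining distance to the target may shrink through many orders of magnitude, so the usual analysis gives a bound that depends on the weights. In Section 4 we prove that only $O(m)$ orders of magnitude matter, whatever the weights are.

In Section 6 we show that this additional factor $m$ can really occur. For $p\ge4$ and a suitable initial point, the algorithm needs $\Omega(m^{p+2})$ generations for the ratio $1/p$, although $O(m^{p+1})$ generations suffice for every smaller fixed ratio.

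**Further Related Work.** Reichel and Skutella [15] remove the weights from runtime bounds by passing to smaller equivalent weights. Neumann, Pourhassan and Witt [11] obtain weight-independent bounds for a single uniform matroid. For large $p$, problem-specific algorithms achieve better ratios than $1/(p-1)$: Singer and Thiery [18] obtain $(2-o(1))/p$, and Hajiaghayi and Mittal [7] obtain $(4-o(1))/p$. Our results concern the (1+1) EA with the fitness function of [16], and they show that it cannot guarantee these ratios in polynomial time.

## 2 Preliminaries

Let $M_1,\dots,M_p$, with $p\ge2$, be matroids on a set $E$ of $m\ge2$ elements. Let $r_1,\dots,r_p$ be their rank functions, $r:=\min_j r_j(E)$, and $w:E\to\mathbb R_{>0}$. A set is *feasible* if it is independent in all $p$ matroids, and $w_{OPT}$ is the largest weight of a feasible set. An *$\alpha$-approximation* is a feasible set of weight at least $\alpha w_{OPT}$.

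We identify bit strings with subsets of $E$. In each generation, the (1+1) EA flips every bit independently with probability $1/m$ and accepts the result if the fitness does not decrease. Following [16], the fitness is
$$f(X):=w(X)-\Gamma\cdot\Phi(X),\qquad \Phi(X):=\sum_{j=1}^p\bigl(|X|-r_j(X)\bigr),$$
where $\Gamma>w(E)$. Search points are thus compared first by $\Phi$ and then by weight. The constant $m\,w_{\max}$ used in [16] gives the same order, except for a possible tie between $\emptyset$ and $E$, which we resolve by $\Phi$.

A *move* at a feasible set $X$ is a nonempty set $F\subseteq E$ such that $X\triangle F$ is feasible. Its *gain* is $\gamma(F):=w(X\triangle F)-w(X)$, and it is *admissible* if $\gamma(F)\ge0$. A mutation flips all bits of $F$ with probability $m^{-|F|}$. It flips exactly these bits with probability at least $m^{-|F|}/e$.

For an integer $k\ge1$ we write
$$\rho_k:=\frac{k}{(p-1)k+1},\qquad q:=pk+1,\qquad g(X):=\rho_kw_{OPT}-w(X),$$
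and we put $\rho_0:=0$. We call $g(X)$ the *gap* of $X$. The *scale* of a number $a>0$ is $\lceil\log_2a\rceil$. Constants in asymptotic notation may depend on $p$, $k$ and the target ratio.

We use two classical exchange facts [17, Corollary 39.12a and Theorem 39.13].

**Proposition 1** *Let $X$ be independent in a matroid and let $|Y|=|X|$. Form the bipartite graph that joins $x\in X\setminus Y$ to $y\in Y\setminus X$ whenever $X-x+y$ is independent.*

*(i) If $Y$ is independent, the graph has a perfect matching.*

*(ii) If the graph has exactly one perfect matching, $Y$ is independent.*

The initial phase is handled as in [16].

**Proposition 2** *From any search point, the (1+1) EA reaches a feasible set in expected time $O(m\log m)$. All later search points are feasible.*

*Proof* The value $\Phi$ never increases and is at most $pm$. For an infeasible $X$, some $j$ satisfies $|X|-r_j(X)\ge\Phi(X)/p$. Removing any element of $X$ outside a fixed $M_j$-basis of $X$ lowers $\Phi$. Hence $\Phi$ drops with probability at least $\Phi(X)/(epm)$, and the expected time is at most $\sum_{i=1}^{pm}epm/i$. □

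## 3 Weighted Matroid Intersection

We construct a family of small moves whose gains add up to the gap and in which no element is overused. The next two propositions are fractional versions of the decomposition into irreducible cycles and of the generalized Rota exchange property of Lee, Sviridenko and Vondrák [10]; see also [2]. We include proofs, since the exact sizes of the exchanged sets determine our exponents.

**Proposition 3** *Let $X$ and $Y$ be disjoint sets of equal size, both independent in $M_1$ and $M_2$. There are finitely many sets $A_i\subseteq Y$, $R_i\subseteq X$ and numbers $\mu_i\ge0$ such that*

*(i) $|A_i|\le k$, $|R_i|\le k+1$, and $(X\setminus R_i)\cup A_i$ is independent in $M_1$ and $M_2$;*

*(ii) $\sum_{i:\,y\in A_i}\mu_i=k$ for all $y\in Y$, and $\sum_{i:\,x\in R_i}\mu_i\le k+1$ for all $x\in X$.*

*Proof* Form a digraph on $X\cup Y$. It has an arc $(x,y)$ if $X-x+y$ is independent in $M_1$, and an arc $(y,x)$ if $X-x+y$ is independent in $M_2$. By Proposition 1(i), its vertices can be covered by disjoint directed cycles. Hence there are nonnegative weights $\mu_C$ on the directed cycles that sum to one at every vertex. Choose such weights with $\sum_C\mu_C$ maximum.

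Let $\mu_C>0$. Let $N_1$ be the set of arcs of $C$ from $X$ to $Y$, and $N_2$ the set of its other arcs. Suppose that the vertex set of $C$ has a second perfect matching $N_1'$ of arcs from $X$ to $Y$. In the multigraph $N_1+N_1'+2N_2$, all indegrees and outdegrees equal two. An arc of $N_1'\setminus N_1$ and a path in $C$ form a cycle shorter than $C$. Remove this cycle and decompose the remaining arcs into cycles.

Since there are $2|C|$ arcs in total, we obtain at least three cycles, and every vertex lies on exactly two of them. Replacing the weight $\mu_C$ on $C$ by $\mu_C/2$ on each of these cycles contradicts maximality. So $N_1$ is the only perfect matching in its direction, and by symmetry so is $N_2$.

Every subset of a unique perfect matching is the unique perfect matching of its own vertex set. By Proposition 1(ii), we may therefore add any $A\subseteq Y\cap C$ to $X$ and keep independence in both matroids, provided that we remove the neighbors of $A$ on $C$.

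If $|Y\cap C|\le k$, take $A=Y\cap C$ with weight $k\mu_C$. Otherwise take every set of $k$ cyclically consecutive elements of $Y\cap C$, each with weight $\mu_C$. Each such set has $k+1$ neighbors on $C$. Each element of $Y\cap C$ lies in $k$ of the sets, and each element of $X\cap C$ is a neighbor of $k+1$ of them. Summing over all cycles gives (ii). □

**Proposition 4** *In the situation of Proposition 3, let $X$ and $Y$ also be independent in $M_j$. There are random sets $Q_i\subseteq X$ with $|Q_i|\le k$ such that $(X\setminus Q_i)\cup A_i$ is independent in $M_j$ and*
$$\sum_i\mu_i\Pr[x\in Q_i]\le k\qquad\text{for all }x\in X.$$

*Proof* Consider the convex hull of the vectors $\sum_i\mu_i\mathbf 1_{Q_i}$ over all valid deterministic choices of the sets $Q_i$. We need a point in this hull whose coordinates are all at most $k$. By the separation theorem, it suffices to find, for each $u\in\mathbb R^X_{\ge0}$, a valid choice with $\sum_i\mu_iu(Q_i)\le k\,u(X)$.

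Order $X$ by nonincreasing $u$. Extend $A_i$ greedily in this order to an independent set of $M_j$, and let $Q_i$ be the set of rejected elements. For every prefix $S$ of the order,
$$|Q_i\cap S|=|A_i|+|S|-r_j(A_i\cup S).$$
Taking $S=X$ gives $|Q_i|\le|A_i|\le k$.

Fix $S$, add the elements of $Y$ to $S$ one at a time, and let $d_y$ be the increase in rank caused by $y$. Then $\sum_yd_y\ge|Y|-|S|$. Submodularity gives $r_j(A_i\cup S)\ge|S|+\sum_{y\in A_i}d_y$. Consequently,
$$\sum_i\mu_i|Q_i\cap S|\le\sum_i\mu_i\sum_{y\in A_i}(1-d_y)=k\sum_{y\in Y}(1-d_y)\le k|S|.$$
The claim follows because $u$ is a nonnegative combination of indicator vectors of prefixes. □

**Proposition 5** *For every feasible $X$ there is a set $\mathcal A$ of moves, each of size at most $q$ and of positive gain, with coefficients $\lambda_F\ge0$ such that*
$$\sum_{F\in\mathcal A}\lambda_F\gamma(F)\ge g(X)\qquad\text{and}\qquad\sum_{F\in\mathcal A:\,v\in F}\lambda_F\le1\quad\text{for all }v\in E.$$

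*Proof* Let $X^*$ be optimal. Contract $X\cap X^*$ in every matroid. Pad the smaller of $X\setminus X^*$ and $X^*\setminus X$ with new elements of weight zero that are coloops in all matroids. This gives disjoint feasible sets $X'$ and $Y$ of equal size.

Apply Proposition 3 to $X'$ and $Y$. Apply Proposition 4 for each $j\ge3$ to obtain random sets $Q_{i,j}$. The set
$$F_i:=A_i\cup R_i\cup\bigcup_{j\ge3}Q_{i,j}$$
has at most $k+(k+1)+(p-2)k=q$ elements, and $X'\triangle F_i$ is feasible.

Give each outcome of $F_i$ the coefficient $\mu_i/((p-1)k+1)$ times its probability. At every element of $Y$ the coefficients sum to $\rho_k\le1$, and at every element of $X'$ they sum to at most one. The weighted sum of the gains is therefore at least
$$\rho_kw(X^*\setminus X)-w(X\setminus X^*)\ge g(X).$$
Finally, delete the new elements from all sets, discard the sets without positive gain, and merge equal sets by adding their coefficients. □

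The analysis in [16] waits for one good move. We use all moves of $\mathcal A$ at once, through a standard drift argument [3, 8, 12].

**Proposition 6** *For every integer $s$, the expected number of generations that start at a feasible set with a positive gap of scale $s$ is at most $2em^q$.*

*Proof* Let $X$ be such a set. Every coefficient in Proposition 5 is at most one. Hence $\sum_{F\in\mathcal A}\gamma(F)\ge g(X)$, and so
$$\sum_{F\in\mathcal A}\min\{\gamma(F),g(X)\}\ge g(X)>2^{s-1}.$$
Each move in $\mathcal A$ is performed with probability at least $1/(em^q)$, and these events are disjoint.

Now truncate the gap to the interval $[0,2^s]$. Once the search point is feasible, the truncated gap never increases. In every generation being counted, its expected decrease is at least $2^{s-1}/(em^q)$. Its total decrease is at most $2^s$. □

**Theorem 1** *Fix $p\ge2$ and $k\ge1$. From any initial search point, the following holds.*

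*(i) For every fixed $\alpha\in(0,\rho_k)$ and arbitrary positive weights, the (1+1) EA finds an $\alpha$-approximation in expected time $O(m^{pk+1})$.*

*(ii) For positive integer weights, it finds a $\rho_k$-approximation in expected time $O(m^{pk+1}\log(2rw_{\max}))$.*

*Proof* By Propositions 2 and 6, it suffices to count the scales that the gap can have before the target is reached. In (i) the gap lies between $(\rho_k-\alpha)w_{OPT}$ and $\rho_kw_{OPT}$. This allows at most $2+\log_2\frac{\rho_k}{\rho_k-\alpha}$ scales. In (ii) a positive gap lies between $1/q$ and $rw_{\max}$. This allows at most $2+\log_2(qrw_{\max})$ scales. □

## 4 Critical Ratios with Arbitrary Weights

A lemma of Goemans, published by Radzik [13], bounds the length of a geometrically decreasing sequence of signed subset sums of $m$ numbers by $O(m\log m)$. Our gaps have more structure, because they are controlled by many small moves with little overlap. This leads to a linear bound.

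Call an integer $s$ *$h$-rich* if there are $h$ vectors in $\{-1,0,1\}^E$, with pairwise disjoint supports of size at most $q$, whose inner products with $w$ are positive and have scale $s$. The sampling step in the next proof follows an idea of Katz and Trevisan [9] from the theory of locally decodable codes.

**Proposition 7** *For every integer $h\ge1$, at most $8m\,h^{-1/q}\log_2(8q)$ integers are $h$-rich.*

*Proof* We first show that a ground set of $n$ elements has at most $4n\log_2(8q)$ integers that are 1-rich. Take $N$ such integers of the same parity, and one witnessing vector for each. Each of the $N$ inner products exceeds the sum of all smaller ones. Hence the $2^N$ subset sums of the vectors are distinct. Each of them has $\ell_1$-norm at most $qN$.

Put $\theta:=2^{-1/(2q)}\le1-1/(4q)$. Then
$$2^{N/2}=2^N\theta^{qN}\le\sum_{z\in\mathbb Z^n}\theta^{\|z\|_1}=\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^n\le(8q)^n.$$
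Adding the bounds for the two parities proves the first claim.

Now keep each element of $E$ independently with probability $h^{-1/q}$. Each of the $h$ disjoint supports that witness an $h$-rich integer survives with probability at least $1/h$. The integer is therefore 1-rich in the sample with probability at least $1-(1-1/h)^h\ge1/2$. By the first claim, the expected number of 1-rich integers in the sample is at most $4mh^{-1/q}\log_2(8q)$. □

Call a feasible set $X$ with $g(X)>0$ *close* if some move of size at most $q$ has gain at least $g(X)$. Otherwise call it *distant*.

**Proposition 8** *The gaps of all distant sets together have only $O(m)$ different scales.*

*Proof* Let $X$ be distant, and let $s$ be the scale of its gap. All moves in Proposition 5 have gain less than $2^s$. For $j\ge0$, let $\Lambda_j$ be the total coefficient of the moves whose gain has scale $s-j$. Then
$$\sum_{j\ge0}\Lambda_j2^{s-j}\ge g(X)>2^{s-1}.$$
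Since $\sum_{j\ge0}2^{-j/2}<4$, some $j$ satisfies $\Lambda_j>2^{j/2}/8$.

Among the moves whose gain has scale $s-j$, choose a maximal family of pairwise disjoint ones. Its union meets all of these moves, and every element carries total coefficient at most one. The family therefore has at least $\Lambda_j/q$ members. So $s-j$ is $h_j$-rich, where $h_j:=\lceil2^{j/2}/(8q)\rceil$.

Richness depends on the weights and not on $X$. By Proposition 7, the number of possible values of $s$ is at most
$$\sum_{j\ge0}8m\,h_j^{-1/q}\log_2(8q)=O\Bigl(m\sum_{j\ge0}2^{-j/(2q)}\Bigr)=O(m).\qquad\square$$

**Theorem 2** *Fix $p\ge2$ and $k\ge1$. For arbitrary positive weights and any initial search point, the (1+1) EA finds a $\rho_k$-approximation in expected time $O(m^{pk+2})$.*

*Proof* From a close set, the target is reached in one generation with probability at least $1/(em^q)$. So the expected total time spent at close sets is at most $em^q$. By Propositions 6 and 8, the expected total time spent at distant sets is $O(m^{q+1})$. Proposition 2 accounts for the infeasible sets. □

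The only property of the mutation operator used so far is that it produces each set $F$ of at most $q$ bits with probability $\Omega(m^{-|F|})$. Theorems 1 and 2 therefore also hold for randomized local search that chooses $j\in\{1,\dots,q\}$ uniformly and flips $j$ random bits.

## 5 Lower Bounds

We now show that the exponent in Theorem 1(i) cannot be lowered. The corresponding limit on the quality of local optima is known for set packing [1]. We embed a local optimum of constant size in a large instance, so that random initialization hits it with constant probability.

**Theorem 3** *Fix $p\ge2$, $k\ge1$ and $\alpha\in(\rho_{k-1},1]$. For all large $m$ there are $p$ partition matroids on $m$ elements, with integer weights of size $O(m)$, on which the (1+1) EA with uniformly random initialization needs expected time $\Omega(m^{pk+1})$ to find an $\alpha$-approximation.*

*Proof* Fix a $p$-regular bipartite graph of girth greater than $2k$, for example the bipartite double cover of a graph from [4]. Let $X$ and $Y$ be its sides, each of size $n$. Decompose its edges into $p$ perfect matchings. The vertices are our elements, and $M_j$ allows at most one end of each edge of the $j$-th matching.

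Choose positive integers $a,b$ with $\rho_{k-1}<a/b<\alpha$, and an integer $c\ge2$ with $a/b+1/c<\alpha$. Give the elements of $X$ weight $acm$ and the elements of $Y$ weight $bcm$. Add $m-2n$ unconstrained elements of weight one.

With probability $4^{-n}$, the initial search point contains exactly the vertices in $X$. Any such point is feasible, and its weight is at most $(a/b+1/c)w_{OPT}$.

Consider a move from such a point that changes the vertex set and inserts $j$ vertices of $Y$. If $1\le j\le k$, the $pj$ edges at these vertices form a forest. So the vertices have at least $(p-1)j+1$ neighbors, all of which must be removed.

If $j<k$, then $\rho_j<a/b$ implies that the weight of the vertex set falls by at least $cm$. This also holds for $j=0$. The unconstrained elements cannot compensate for this loss. An admissible move that changes the vertex set thus inserts at least $k$ vertices and removes at least $(p-1)k+1$. Such a move occurs with probability at most $\binom{2n}{q}m^{-q}$ per generation. As $n$ is constant, the theorem follows. □

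Since $\rho_k$ increases to $1/(p-1)$, Theorems 1–3 give the following.

**Corollary 1** *Fix $p\ge2$ and $\alpha\in(0,1]$. The worst-case expected time until the (1+1) EA finds an $\alpha$-approximation is polynomial in $m$ if and only if $\alpha<1/(p-1)$. If $\rho_{k-1}<\alpha<\rho_k$, it is $\Theta(m^{pk+1})$.*

*For two matroids and fixed $\varepsilon\in(0,1)$, a $(1-\varepsilon)$-approximation is found in expected time $O(m^{\lfloor1/\varepsilon\rfloor+\lceil1/\varepsilon\rceil})$. This bound is tight whenever $1/\varepsilon$ is not an integer.*

## 6 The Ratio 1/p

In this section we prescribe the initial search point. Both constructions are padded to $m$ elements with loops of weight one. A mutation that inserts a loop is rejected.

We begin with small weights, for which Theorem 1(ii) gives the upper bound $O(m^{p+1}\log m)$.

**Theorem 4** *Fix $p\ge2$. For all large $m$ there is an instance with integer weights at most $m$, and a feasible initial point, from which the (1+1) EA needs expected time $\Omega(m^{p+1}\log m)$ to find a $1/p$-approximation.*

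*Proof* Take the direct sum of $N:=\lfloor m^{1/3}\rfloor$ copies of the following gadget. It has *heavy* elements $o_1,\dots,o_p$ of weight $\delta:=(p^2+1)N$ and a heavy element $x$ of weight $\delta+1$. It also has disjoint sets $B_1,\dots,B_p$, each consisting of $p$ elements of weight one. The matroid $M_j$ allows at most $p$ elements of $\{x,o_1,\dots,o_p\}\cup B_j$ and at most one element of $\{x,o_j\}$.

We have $w_{OPT}\ge pN\delta$. By the choice of $\delta$, a $1/p$-approximation therefore contains at least $N$ heavy elements. The initial point is the union of all sets $B_j$.

Suppose that every gadget contains at most one heavy element and exhausts all its capacities of size $p$. Call a gadget *empty*, *open* or *closed* according to whether it contains no heavy element, some $o_j$, or $x$. There are two kinds of *advances*:

- In an empty gadget, insert a heavy element and remove one element from each $B_j$.
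- In an open gadget, replace $o_j$ by $x$.

Call an accepted mutation *bad* if it contains an advance and a further flip, or if it leaves at least two heavy elements in some gadget. An accepted mutation that is neither bad nor an advance increases the weight of no gadget. It therefore preserves the weight of each gadget, and with it the gadget's kind and its exhausted capacities.

Suppose that $u$ gadgets are open and $v\ge1$ are empty, and put $\lambda:=um^{-2}+vm^{-p-1}$. An advance has probability at least $\lambda/e$. Obtaining two heavy elements takes at least $p+1$ flips in an open gadget and at least $p+3$ flips in any other gadget. So a bad mutation has probability
$$O\bigl(\lambda N/m+um^{-p-1}+Nm^{-p-3}\bigr)=O(\lambda N/m).$$
At most $2N$ advances precede the first bad mutation. Hence the probability that a bad mutation occurs before the last empty gadget has disappeared is $O(N^2/m)=o(1)$.

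Let $T:=\lfloor c\,m^{p+1}\ln N\rfloor$ for a small constant $c>0$. With probability at least $N^{-1/2}$, none of the first $T$ mutations flips $p+1$ or more bits of a given gadget. These events are independent for different gadgets. Thus, with probability $1-o(1)$, at time $T$ some gadget is empty and no gadget has two heavy elements. □

In this construction the gadgets work in parallel. To gain a factor $m$, we arrange $\Theta(m)$ gadgets in a chain, so that completing one of them empties the next.

**The Construction.** Let $p\ge4$. We use *points* with colors $1,\dots,p$. Every element other than a loop is a set of points of distinct colors. The partition matroid $M_j$ forbids two elements to share a point of color $j$. So the feasible sets are the families of pairwise disjoint elements.

There are $N$ *levels*. Each consists of two *slots*, which we call siblings. The sibling of $\sigma$ is $\bar\sigma$. The slots of the next level are the *children* of both, and we name them $\sigma^+$ and $\bar\sigma^+$. In odd levels, *type* $j$ means color $j$. In even levels, the types $1,2,3,4$ mean the colors $3,4,1,2$, and the other types are unchanged.

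For each type $j$, a slot $\sigma$ has an *anchor* $a_j^\sigma$ and $p-1$ *spare* points of that type. It also has a *trigger* $t^\sigma$ of type 2 and auxiliary points $c_1^\sigma,\dots,c_p^\sigma$. The first auxiliary point has type 2, and the others have type 1.

The *light* elements of $\sigma$ are:

- the singleton of each spare point, of weight one;
- the *guards* $\{c_j^\sigma\}$, of weight one;
- the *plugs* $\{a_j^\sigma,c_j^\sigma\}$ for $j\ne3$ and $\{a_3^\sigma,c_3^\sigma,t^{\bar\sigma}\}$, of weight two.

A *grid element* of $\sigma$ consists of one anchor or spare point of each type. We require that the set $S$ of types in which it uses the anchor satisfies $1\le|S|\le2$ or $S\supseteq\{1,2\}$. Let $x^\sigma$ be the grid element consisting of all anchors. The *heavy* elements of $\sigma$ are its grid elements and, except in level $N$, the two elements
$$y^\sigma:=\{a_1^\sigma,\ t^\sigma,\ a_1^{\sigma^+},\ a_2^{\bar\sigma^+},\ a_5^\sigma,\dots,a_p^\sigma\},\qquad z^\sigma:=y^\sigma-t^\sigma+a_2^\sigma.$$
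Inserting $y^\sigma$ or $z^\sigma$ expels the elements $x$ of both children.

The grid elements of a slot are connected under changes of a single point. Indeed, through anchor sets of size one and two we can reach $\{1,2\}$, and then we can add the remaining anchors. Assign distinct *grades* from $\{1,\dots,G\}$, with $G=O(1)$, to the heavy elements of each slot. The highest grades go to $y,z,x$, in increasing order. The other grid elements are graded so that those nearer to $x$ have higher grades. Each of them then differs in exactly one point from a grid element of higher grade.

Let $\tau$ be one plus the total weight of all light elements. A heavy element of level $i$ and grade $\ell$ has weight $\delta_i+\ell\tau$, where
$$\delta_i:=4^{N-i}(2NG+1)\tau.$$
Every slot has $p$ pairwise disjoint grid elements, each with one anchor. Hence $w_{OPT}\ge2p\sum_i\delta_i$. Call a slot *empty* if it holds no heavy element. Since $\delta_N=(2NG+1)\tau$, we obtain:

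**(A)** A set with at most one heavy element per slot and at least one empty slot has weight less than $w_{OPT}/p$.

From now on we consider only feasible sets with at most one heavy element per slot. A move *fills* a slot if it increases the number of its heavy elements. It *raises* the slot if it replaces its heavy element by a single one of higher grade. By the choice of $\tau$, an admissible move that changes the heavy elements fills or raises some slot.

The *territory* of $\sigma$ is the union of its heavy elements. By inspection, any element that is not a heavy element of $\sigma$ has at most one point in this territory. Distinct covered points therefore require distinct removals. Let $u$ be the number of currently uncovered points in the new heavy elements of the slot. Then:

**(B)** A fill takes at least $p+1-u$ flips. A raise from $h$ to $h'$ takes at least $2+|h'\setminus h|-u$ flips.

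Filling a slot that holds $x$ requires removing $x$ and inserting at least two disjoint heavy elements. Two disjoint grid elements use at least $p$ spare points. If one of the two elements is $y$ or $z$, it uses two anchors of the children. The other one then avoids $a_1$, so it is a grid element with at least $p-2$ spare points. This gives:

**(C)** If a slot holds $x$, and its spare points and the two child anchors in its territory are covered, then filling it takes at least $p+3$ flips.

Call a set *complete* if it contains all spare singletons and plugs that are disjoint from its heavy elements, together with the guards of all other plugs. It is the unique heaviest feasible set with these heavy elements. From the definition of the plugs:

**(D)** In a complete set, the only points that can be uncovered are $a_3^\sigma$, when $\bar\sigma$ holds $y$, and $t^\sigma$, when the heavy element of $\bar\sigma$ contains $a_3^{\bar\sigma}$. In particular, every territory has at most one uncovered point.

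Let $W_i$ be the complete set in which level $i$ is empty and every other slot holds $x$. A *cheapest move* is an admissible move of minimum size.

**Proposition 9** *Let $1\le i\le N-2$. Starting at $W_i$ and repeatedly applying any cheapest move, we reach $W_{i+1}$ after $O(1)$ moves. These moves involve only levels $i$ and $i+1$. They have size at most $p+1$, and the first has size exactly $p+1$. Every set on the way satisfies the hypothesis of (A).*

*Proof* We first describe the complete sets that occur before $W_{i+1}$. Outside levels $i$ and $i+1$, all slots hold $x$. Level $i+1$ is empty or holds $x$ in both slots, and it is empty whenever level $i$ holds $y$ or $z$. At a complete set, every admissible move changes the heavy elements. There are four cases for the slots $\sigma,\bar\sigma$ of level $i$, and we apply (B)–(D) in each.

1. *The set is $W_i$.* No raise is possible, and fills outside level $i$ take at least $p+3$ flips. Both territories of level $i$ are covered. The cheapest moves insert one heavy element of level $i$ and remove the $p$ elements that it meets.

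2. *Either $\sigma$ holds a grid element other than $x$ and $\bar\sigma$ is empty, or $\sigma$ holds $y$ and $\bar\sigma$ is empty or holds $x$.* Fills take at least $p\ge4$ flips, and the territory of $\sigma$ is covered. The cheapest moves are the raises with three flips. They lead from a grid element to a grid element, or from $y$ to $z$.

3. *The slot $\sigma$ holds $z$, and $\bar\sigma$ is empty or holds $x$.* Only triggers of slots holding $x$ or $z$ can be uncovered. A fill that uses such a trigger inserts $y$. It must then remove the old heavy element and insert a second one, so it takes at least $3+(p-1)$ flips. All fills therefore take at least $p+1\ge5$ flips. The only cheapest move is the raise from $z$ to $x$, with four flips.

4. *The slot $\sigma$ holds $x$, and $\bar\sigma$ is empty.* No raise is possible. As $t^{\bar\sigma}$ is uncovered, inserting $y^{\bar\sigma}$ takes $p$ flips. Every other fill takes at least $p+1$ flips.

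All of these moves have positive gain, because $\delta_i>2(\delta_{i+1}+G\tau)+\tau$ and a raise adds at least $\tau$ to the heavy weight. Afterwards the heavy elements are again as in one of the four cases, or they are those of $W_{i+1}$. The latter happens in case 3 when $\bar\sigma$ holds $x$.

The set obtained after such a move need not be complete. We claim that it has no admissible fill or raise of size at most two. Such a fill would insert, into a slot not holding $x$, a heavy element with at most one covered point. Such a raise would use only uncovered new points.

Suppose first that the preceding move did not insert $y$ or $z$ into an empty slot. It then uncovered only the points released by a raised element and possibly the sibling's trigger. In cases 1–3 this leaves at most one uncovered point in the territory of each slot not holding $x$. That rules out the fill. The only possible replacement of a heavy element using two flips would restore the previous element, which has lower grade.

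Suppose now that the preceding move inserted $y^\sigma$ or $z^\sigma$ into an empty slot $\sigma$. The territory of $\sigma$ is then covered. If $\bar\sigma$ is empty, the uncovered points of its territory are among $a_3^{\bar\sigma}$ and the two child anchors. No heavy element contains all three, so each heavy element of $\bar\sigma$ has at least $p-2\ge2$ covered points. A heavy element of a child has one of the following properties:

- It meets the inserted element, and exchanging the two would lose weight.
- It has at least $p-2$ spare points, all of which are covered.
- It contains two anchors of level $i+2$, both of which are covered.

This proves the claim.

An incomplete set always allows the insertion of a light element or the replacement of a guard by its plug. These moves have positive gain and uncover no point, so the claim remains true after them. Hence all cheapest moves are of these two kinds until the set is complete again.

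Every move considered increases the weight and stays within the $O(1)$ elements of levels $i$ and $i+1$. So $W_{i+1}$ is reached after $O(1)$ moves. In each of the four cases some slot is empty. □

The (1+1) EA does not always make a cheapest move. In particular, a large gain can pay for the accidental removal of lighter elements elsewhere. We show that, with constant probability, all such removals are repaired before they have any effect.

**Theorem 5** *Fix $p\ge4$. For all large $m$ there are $p$ partition matroids on $m$ elements with positive integer weights, and a feasible initial point, from which the (1+1) EA needs expected time $\Omega(m^{p+2})$ to find a $1/p$-approximation.*

*Proof* Use the construction with $N:=\lfloor\kappa m\rfloor$ and start at $W_1$. Here $\kappa>0$ is a small constant, and the implied constants below do not depend on it. The *distance* between two elements is the difference of their levels. Intersecting elements have distance at most one, and each level has $O(1)$ elements.

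*Regular points.* Call the sets on the sequences of Proposition 9 *skeleton sets*. Those after $W_i$, up to and including $W_{i+1}$, have *index* $i$. The set $W_1$ has index 0. The *zone* of a skeleton set $Y$ of index $i$ consists of levels $i-1,\dots,i+2$. We stop the analysis when the skeleton set is $W_{N-1}$.

Outside levels $i$ and $i+1$, every slot of $Y$ holds $x$ together with all its guards and spare singletons. By (C), every admissible move at $Y$ of size at most $p+2$ therefore meets the zone. By Proposition 9, the cheapest moves lie inside the zone.

A search point is *regular* if it has the form $X=Y\setminus D$, where $Y$ is a skeleton set and the elements of $D\subseteq Y$ have distance at least three from each other and from the zone. We call these elements *defects* and put $d:=|D|$. By (A), no regular point is a $1/p$-approximation.

Consider a non-loop element outside $Y$ at distance at least two from the zone. It is a plug or a heavy element other than $x$, so it meets at least two members of $Y$. At most one of them is a defect. Hence:

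**(E)** Every non-loop element outside $Y$ at distance at least two from the zone meets a member of $X$.

If $d=0$, the cheapest moves at $X$ are those at $Y$. If $d\ge1$, then by (E) they are the reinsertions of defects and the admissible one-bit moves at $Y$. In both cases there are $\Theta(1+d)$ cheapest moves, of some size $c\le p+1$. Put $\lambda:=(1+d)m^{-c}$. The mutation is exactly a cheapest move with probability $\Omega(\lambda)$, and it contains one with probability $O(\lambda)$.

*Improper steps.* A *step* is an accepted mutation that changes the search point. Call it *proper* if it consists of a cheapest move and a possibly empty set of further removals. These removals must have distance at least four from the zone and from $D$, and at least three from each other.

A proper step leads to a regular point. To see this, note that the zone shifts by at most one level. It does so only when the step leaves some $W_i$, and such a step requires $d=0$.

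We claim that an improper step has probability $O((1+d)\lambda/m)$ per generation. First, condition on the event that the bits of a given cheapest move are flipped. Another element within distance three of the zone or of $D$ is flipped with probability $O((1+d)/m)$. Two other elements within distance two of each other are flipped with probability $O(N/m^2)=O(1/m)$. If neither happens, then by (E) any further insertion makes the offspring infeasible. An accepted mutation is then proper.

Second, consider a step that contains no cheapest move. Split its flipped elements into the connected components of their intersection graph. Each component is itself a move, and the gains add up. So some component is admissible, and its size exceeds $c$.

The intersection graph has bounded degree, so each element lies in $2^{O(s)}$ connected sets of size $s$. The probability that some connected set of size at least $p+3$ is flipped is thus
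$$O(Nm^{-p-3})=O(\lambda/m).$$
A smaller admissible component either comes within distance one of a defect, or it is also admissible at $Y$ and hence meets the zone. There are $O(1+d)$ such connected sets, and each is flipped with probability at most $m^{-c-1}$. Steps that contain no cheapest move therefore have total probability $O(\lambda/m)$.

This proves the claim. It also shows that a step occurs with probability $\Theta(\lambda)$.

*The number of defects.* Condition on the occurrence of a step at a regular point. Let $\xi$ be the number of new defects, with $\xi:=0$ for an improper step. The estimates above give three facts.

- The step is improper with probability $O((1+d)/m)$.
- If $d\ge1$, the step is exactly the reinsertion of a defect with probability at least some constant $\beta\in(0,1]$.
- We have $\mathbb E[\xi^2]=O(N/m)$. Indeed, the number of non-loop elements flipped outside a given cheapest move is binomial with mean $O(N/m)$.

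Choose $\kappa$ so small that $\mathbb E[\xi^2]\le\beta/6$. Stop also at the first improper step, and leave $d$ unchanged in that step. For $d\ge1$, the expected change of $d^2$ in a step is at most
$$-\beta(2d-1)+(2d+1)\,\mathbb E[\xi^2]\le-\beta d/2.$$
For $d=0$ it is at most one.

Each proper step with $d=0$ advances the skeleton set, so by Proposition 9 there are only $O(N)$ steps with $d=0$. The quantity $d^2$ starts at zero and is nonnegative. Summing its expected changes shows that the sum of $1+d$ over all steps has expectation $O(N)$. Hence an improper step occurs with probability $O(N/m)$, which is at most $1/4$ for small $\kappa$.

*The time bound.* To reach $W_{N-1}$ by proper steps, the process must leave each of $W_1,\dots,W_{N-2}$. In any generation, such a departure has probability $O(m^{-p-1})$. Let $T:=\lfloor\eta Nm^{p+1}\rfloor$ for a small constant $\eta>0$. By Markov's inequality, $N-2$ departures occur within $T$ generations with probability at most $1/4$. With probability at least $1/2$, the search point is therefore regular throughout the first $T=\Omega(m^{p+2})$ generations. □

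## 7 Conclusion

With the fitness function of [16], the (1+1) EA guarantees in expected polynomial time exactly the fixed ratios below $1/(p-1)$. For each of these ratios that is not critical, we have determined the worst-case expected time up to a constant factor. At the ratio $1/p$ studied in [16], our bounds are tight for a worst-case initial point in two settings: for polynomially bounded integer weights and all $p\ge2$, and for unrestricted weights and $p\ge4$.

For unrestricted weights, a gap of at most a factor $m$ remains at the ratio $1/p$ when $p\in\{2,3\}$, and at the ratios $\rho_k$ with $k\ge2$. We also do not know whether Theorems 4 and 5 hold under uniformly random initialization.
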